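# Noisy Gradient Descent Learns Near Optimal Feature Representations at a Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Dong and Zhang (2019) argued that noisy gradient descent on a two-level neural network learns a near optimal feature distribution in the limit of infinite width, vanishing step size and infinite time. Later general guarantees for noisy gradient descent need time exponential in the inverse accuracy. We prove a bound that is polynomial in each fixed dimension, for finite networks with both layers trained and a finite step size. With geometrically decreasing noise, and for a representable target, training reaches excess risk $\varepsilon$ and a sampling variance within a factor $1+\delta$ of the target's optimal one in $\varepsilon^{-O(d/\delta)}$ steps. For bounded features, $O(1/(\varepsilon\delta))$ neurons suffice. For ReLU networks, constant noise suffices, and the regularized objective is minimized to within $\varepsilon$ in $\varepsilon^{-O(d)}$ steps. For general features, $\varepsilon^{-\Omega(d)}$ work is necessary.

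## 1 Introduction

A two-level neural network (NN) differs from a random feature model because training moves its hidden units. Fang, Dong and Zhang (2019), henceforth FDZ, measured the benefit by the variance incurred when hidden units are sampled from the learned feature distribution. Their main result has two parts. First, the continuous limit of noisy gradient descent (NGD) converges to the minimizer of an entropy-regularized objective. Second, the features of that minimizer are claimed to be near optimal.

The first part has no rate. The second needs a correction (Section 5.1), which shows that the noise must be small. At small noise, however, the known general convergence times are exponentially large. This leaves the following question:

*Does NGD on a finite network learn near optimal features in a number of steps polynomial in the inverse accuracy?*

We show that it does. The reason is that one neuron can be switched off, moved, and switched on elsewhere. For a typical neuron, the energy barrier of this move is at most a constant times the current objective value. Barriers therefore shrink as training proceeds, and the noise can shrink with them. For homogeneous features, the barrier is of the order of the target accuracy from the start.

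Our contributions are as follows.

- For a class of features that contains that of FDZ, NGD with geometric cooling reaches any fixed multiplicative accuracy in polynomial time (Theorem 1). The best earlier bound we know is exponential in the inverse regularization strength.
- For homogeneous features such as ReLU, NGD with constant hyperparameters reaches any additive accuracy in polynomial time (Theorem 2).
- The trained features are near optimal under the criterion of FDZ (Corollary 3). The linear dependence of the exponent on $d$ cannot be improved (Proposition 2).

**Sketch.** Section 2 reviews earlier work. Sections 3 and 4 define the continuous and discrete networks. Section 5 states the results, and Section 6 concludes. All proofs are in the appendices.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\nu\|$ for the total variation norm of a signed measure, and $\|\cdot\|_2$ for the $L^2$ norm under the input distribution. A neuron is $w=(\theta,u)\in\mathbb R^D$, where $D=d+1$. The noise level, called $\lambda_3$ by FDZ, is $\tau$. Constants hidden in exponents are absolute.

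## 2 Related Works

### 2.1 Log-Sobolev View

Mei et al. (2018), Chizat and Bach (2018) and FDZ proved global convergence results without rates. Nitanda et al. (2022) and Chizat (2022) obtained exponential convergence at fixed noise from a log-Sobolev inequality. Finite-particle and discrete-time versions are due to Chen et al. (2025), Suzuki et al. (2023a), Nitanda (2024) and Chewi et al. (2024). Their boundedness or smoothness hypotheses exclude the neuron $u\,h(\theta,x)$ with a free output weight. Zhang et al. (2022) allow this neuron, but replace weight decay by a penalty of at least cubic growth.

The general rates in these works are exponentially small in $1/\tau$. Annealing accordingly gives error $O(\log\log t/\log t)$ (Chizat, 2022). Better rates are known near the minimizer (Wang and Chizat, 2026).

The closest work is Wang et al. (2024), who minimize the same objective as we do. They keep the noise proportional to the current objective, an idea from Suzuki et al. (2023b) that we also use. Section 5.3 compares the bounds.

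### 2.2 Kernel and Birth–Death Views

Tsipory et al. (2026) bound the training loss of Langevin dynamics without a log-Sobolev inequality. They use a well-conditioned tangent kernel and a width that grows with the sample size.

Wei et al. (2019) obtain time polynomial even in $d$ for infinitely wide homogeneous networks, by continually reinitializing neurons. De Castro et al. (2026) also create and delete particles. Greedy methods (Barron, 1993; Bach, 2017) add neurons through a global search. NGD has none of these operations.

### 2.3 Neuron Exchange View

Wide networks are known to have low energy barriers (Freeman and Bruna, 2017; Baturin, 2026). This alone gives no useful time bound, since following a prescribed path in $\mathbb R^{mD}$ can take time exponential in $mD$. We use paths that move one neuron at a time, chosen by the convexity argument behind greedy methods.

Several other tools are borrowed.

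- Path estimates for annealing go back to Holley et al. (1989).
- Conditioning on all particles but one is used by Chen et al. (2025).
- Zhang et al. (2017) analyze Langevin optimization without waiting for mixing.
- Our progress functional is a smooth relative of the level-set method of Lovász and Simonovits (1993).
- The interpolation of the iterates follows Vempala and Wibisono (2019).

## 3 Continuous NN

Let $(x,y)$ follow an arbitrary distribution, which may be empirical. A compactly supported finite signed measure $\nu$ on $\mathbb R^d$ defines the network
$$f_\nu(x)=\int h(\theta,x)\,\nu(d\theta).$$
All signed measures below are of this kind. For a loss $\phi$, define the excess risk and the regularized objective by
$$J(f)=\mathbb E\,\phi(f(x),y)-\inf_\nu\mathbb E\,\phi(f_\nu(x),y),\qquad A(\nu)=J(f_\nu)+\frac{\lambda_1}{2}\|\nu\|^2 .$$

FDZ work with a probability density $p$ of neurons, the network $f_p=\int u\,h(\theta,\cdot)\,p\,dw$, and the free energy
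$$Q(p)=J(f_p)+\int\Big(\frac{\lambda_1}{2}u^2+\frac{\lambda_2}{2}|\theta|^2+\tau\log p\Big)p\,dw .$$
Their Theorem 1 says that the Wasserstein gradient flow $p_t$ of $Q$ converges weakly to the minimizer $p_*$, and that $Q(p_t)\to Q(p_*)$.

## 4 Discrete NN

For $m\ge2$ and $W=(w_1,\dots,w_m)$, put
$$f_W=\frac1m\sum_i u_i\,h(\theta_i,\cdot),\qquad A(W)=J(f_W)+\frac{\lambda_1}{2m}\sum_i u_i^2,$$
$$F(W)=A(W)+\frac{\lambda_2}{2m}\sum_i|\theta_i|^2,\qquad U=mF .$$
Let $g_W(\theta)=\mathbb E[\phi'(f_W(x),y)\,h(\theta,x)]$. Then, almost everywhere,
$$\partial_{u_i}U=g_W(\theta_i)+\lambda_1u_i,\qquad \nabla_{\theta_i}U=u_i\,\mathbb E[\phi'(f_W(x),y)\nabla h(\theta_i,x)]+\lambda_2\theta_i. \tag{4.1}$$
We use (4.1) as the definition of $\nabla U$ everywhere. The parameters $\lambda_2$ and $\tau$ may be $C^1$ functions of time, and then we write $F_t$ and $U_t$.

> **Algorithm 1 (NGD).** Choose a horizon $T$, a number of steps $n$, and set $\eta=T/n$ and $t_k=k\eta$.
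>
> 1. Draw the neurons of $W_0$ independently from a density $p_0$.
> 2. For $k=0,\dots,n-1$, draw a fresh standard Gaussian vector $\xi_k$ and set
> $$W_{t_{k+1}}=W_{t_k}-\eta\nabla U_{t_k}(W_{t_k})+\Big(2\int_{t_k}^{t_{k+1}}\tau_t\,dt\Big)^{1/2}\xi_k .$$
> 3. Return $W_T$.

With constant parameters this is the algorithm of FDZ, in the time scale of their limiting equation. We interpolate it with a Brownian motion $B$:
$$dW_t=-\nabla U_{t_k}(W_{t_k})\,dt+\sqrt{2\tau_t}\,dB_t,\qquad t_k\le t<t_{k+1}.$$
The discretization error is $\mathcal E_t=\mathbb E|\nabla U_t(W_t)-\nabla U_{t_k}(W_{t_k})|^2$.

**Lemma 1 (Discretization).** *Suppose that the assumptions of Section 5.2 hold with size parameter $N$, and that on $[0,T]$*
$$N^{-14}\le\lambda_1,\lambda_2\le1,\qquad|\dot\lambda_2|\le2,\qquad N^{-4}\le\tau\le N^3. \tag{4.2}$$
*There is an absolute constant $C_1$ such that $\int_0^T\mathcal E_t\,\tau_t^{-1}dt\le 1/(8N)$ whenever*
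$$\eta\le\big(Nm(1+T)\big)^{-C_1}. \tag{4.3}$$

## 5 Analysis for Discrete NN

### 5.1 Optimal Criterion for Feature Representation

FDZ measure the efficiency of a feature distribution $\rho$ for a signed measure $\mu$ by
$$V(\mu,\rho)=\int\Big(\frac{d\mu}{d\rho}\Big)^2d\rho .$$
The minimum over $\rho$ is $\|\mu\|^2$, attained at $\rho=|\mu|/\|\mu\|$.

A finite network has $\mu_W=\frac1m\sum_iu_i\delta_{\theta_i}$ and $\rho_W=\frac1m\sum_i\delta_{\theta_i}$. The $\theta_i$ are almost surely distinct, so
$$V(W):=V(\mu_W,\rho_W)=\frac1m\sum_iu_i^2,\qquad A(W)=J(f_W)+\frac{\lambda_1}2V(W).$$
Comparing $A(W)$ with $A(\nu)$ thus compares the learned features with the best features for $\nu$.

**Remark 1.** Let $\rho_*$ be the $\theta$-marginal of $p_*$, and let $\omega_*(\theta)=\mathbb E_{p_*}[u\mid\theta]$. Theorem 2 of FDZ states that $\omega_*^2=\frac{\lambda_2}{3\lambda_1}|\theta|^2+\text{const}$. This cannot hold. Their Proposition 1 gives $\omega_*=-\mathbb E[\phi'h]/\lambda_1$, which is bounded under their assumptions. Integrating $u$ out in that proposition gives instead
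$$\lambda_1\omega_*^2=\lambda_2|\theta|^2+2\tau\log\rho_*+\text{const}.$$
So the noise must be controlled along with $\lambda_2$. We do not use their Theorem 2.

### 5.2 Assumptions

Let $L\ge1$. We use one size parameter $N\ge\max\{N_0,L,D\}$ and set
$$K=C_0D\log N,$$
where $C_0$ and $N_0$ are large absolute constants.

**Assumption 1 (Loss).** The loss is bounded below and convex in its first argument. Its derivative $\phi'$ in that argument is bounded by $L$ and is $L$-Lipschitz. Also $J(0)\le L$.

**Assumption 2 (Features).** For each $x$, the function $h(\cdot,x)$ is $L$-Lipschitz and $|h(0,x)|\le L$. There is a unit vector $e_x$, measurable in $x$, such that $h(\cdot,x)$ is differentiable off $e_x^\perp$ and
$$|\nabla h(\theta,x)-\nabla h(\theta',x)|\le L|\theta-\theta'|^{1/2}\quad\text{if }\langle e_x,\theta\rangle\langle e_x,\theta'\rangle>0 .$$
Where the gradient does not exist, $\nabla h$ is any measurable choice of norm at most $L$.

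**Assumption 3 (Initial value).** We have $p_0\le N^D$ and $\int|w|^4p_0\,dw\le N$.

Put $B_v=\sup_\theta\|h(\theta,\cdot)\|_2$. FDZ require $B_v<\infty$, and we do not.

Their feature assumptions imply Assumption 2. Indeed, suppose that the gradient and Laplacian of $h$ are bounded by $C$. Smoothing by the heat semigroup for time $s$ gives
$$|\nabla h(\theta)-\nabla h(\theta')|\le C\big(|\theta-\theta'|/\sqrt{2s}+2\sqrt{2s}\big),$$
and one optimizes over $s$. For bounded inputs, Assumption 2 also covers softplus, GELU and ReLU. A standard Gaussian satisfies Assumption 3 once $N\ge D(D+2)$.

### 5.3 Convergence of NGD

We first record what the log-Sobolev method gives for the flow of FDZ. A change of variables handles the free output weight.

**Proposition 1 (Fixed parameters).** *Assume the hypotheses of Theorem 1 of FDZ, with $|\phi'|\le L$ and $|\nabla h|\le L$. Then*
$$Q(p_t)-Q(p_*)\le e^{-2ct}\big(Q(p_0)-Q(p_*)\big),\qquad c=\frac{\min(\lambda_1,\lambda_2)}{(1+L^2/\lambda_1)^{2}}\exp\Big(-\frac{L^2B_v^2}{2\lambda_1\tau}\Big).$$

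This adds a rate to their theorem, but the rate is exponentially small when $\lambda_1$ and $\tau$ are small. Our main theorem removes that cost.

**Theorem 1 (Polynomial-time convergence of NGD).** *Suppose that Assumptions 1–3 hold. Let $\lambda_1,\delta\in[1/N,1]$ and $a\in[1/N,N]$. Suppose that $A(\nu)\le a$ for some $\nu$ supported in $\{|\theta|\le N\}$. Take any width*
$$m\ge\frac{12LH^2}{\lambda_1\delta},\qquad H=\min\{B_v,N^{18}\},$$
*and use the schedule*
$$\tau_t=N^3e^{-\alpha t},\qquad\lambda_2(t)=e^{-2\alpha t},\qquad\alpha=e^{-217K/\delta}.$$
*Stop at the time $T$ with $\tau_T=\delta a/(10K)$. If the step size satisfies (4.3), then with probability at least $1-3/N$,*
$$J(f_{W_T})+\frac{\lambda_1}{2}V(W_T)\le(1+\delta)\,a .$$
*The horizon $T=N^{O(d/\delta)}$ does not depend on $m$, and $n=m^{O(1)}N^{O(d/\delta)}$ steps suffice.*

The algorithm uses the target value $a$ but not the measure $\nu$.

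Call $h$ *homogeneous* if $h(c\theta,x)=c\,h(\theta,x)$ for all $c\ge0$. In that case take $\lambda_1=\lambda_2=\lambda$ and define
$$F_*=\inf\{J(f_\nu)+\lambda\|\nu\|:\ \nu\text{ is supported on the unit sphere}\}.$$
Since $|w|^2/2\ge|u||\theta|$, every network of every width satisfies $F(W)\ge F_*$.

**Theorem 2 (Homogeneous features, constant noise).** *Suppose that Assumptions 1–3 hold, that $h$ is homogeneous, and that $\mathbb P(F(W_0)>L)\le1/N$. Let $\lambda,\varepsilon\in[1/N,1]$, and take*
$$\lambda_1=\lambda_2=\lambda,\qquad\tau=\frac{\varepsilon}{5K},\qquad m\ge\frac{6000L^5}{\lambda^2\varepsilon},\qquad T\ge e^{3K}.$$
*If the step size satisfies (4.3), then $F(W_T)\le F_*+\varepsilon$ with probability at least $1-3/N$. Thus $n=m^{O(1)}N^{O(d)}$ steps suffice.*

The condition on $W_0$ holds, after enlarging $L$, if $p_0$ is uniform on the unit ball. The theorems differ from earlier results as follows.

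- FDZ take width and time to infinity and the step size to zero. Both theorems above concern the last iterate of the finite algorithm.
- Theorem 4.2 of Wang et al. (2024) reaches $(1+\delta)\inf A$ in time $\exp\big(O(\frac{d}{\lambda_1\delta}\log N)\big)$ in our notation, with problem constants suppressed. Theorem 1 removes the factor $1/\lambda_1$ from the exponent. Their result is for infinite width and continuous time, with the top layer optimized exactly at each instant. The settings are not identical: their features lie on a compact manifold, and their losses need not be Lipschitz.
- For ReLU networks in the conic parameterization, Proposition 3.2 of Wang et al. (2024) shows that the required log-Sobolev inequality fails under weak regularization. Theorem 2 allows arbitrarily weak regularization at polynomial cost.

### 5.4 Near Optimal Feature Representation

**Corollary 3 (Near optimal features).** *Apply Theorem 1 with $N$ large enough for its hypotheses. Each statement below holds with probability at least $1-3/N$.*

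1. *Suppose that $J(f_\nu)=0$ and $\|\nu\|\le B$, where $B\ge1$. For $\varepsilon\in(0,1]$, take $\lambda_1=\varepsilon/B^2$ and $a=\varepsilon/2$. Then*
$$J(f_{W_T})\le\varepsilon,\qquad V(W_T)\le(1+\delta)B^2 .$$
*As $\varepsilon\to0$ with the other data fixed, $\varepsilon^{-O(d/\delta)}$ steps suffice. If $B_v<\infty$, the width condition holds once $m\ge12LB_v^2B^2/(\varepsilon\delta)$.*

2. *Suppose that $A_*=\inf_\nu A(\nu)>0$, and take $a=(1+\delta)A_*$. Then every $\nu'$ with $J(f_{\nu'})\le J(f_{W_T})$ satisfies*
$$V(W_T)\le\min_\rho V(\nu',\rho)+6\delta A_*/\lambda_1 .$$

We add two remarks.

- Taking $\nu'=\mu_{W_T}$ in part 2 gives the kind of conclusion FDZ sought: the learned distribution is near optimal for the learned measure. Part 2 is stronger, since it also compares with every other measure that fits at least as well.
- Under Theorem 2, every $\nu'$ on the sphere that fits at least as well as $W_T$ satisfies $\frac1m\sum_i|u_i||\theta_i|\le\|\nu'\|+\varepsilon/\lambda$.

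For fixed $\delta$, the exponent in part 1 is optimal up to a constant factor.

**Proposition 2 (Lower bound).** *Let $0<\varepsilon\le1/4$, and fix $m$, $n$, $p_0$ and the parameters of Algorithm 1. Consider the problems that satisfy Assumptions 1 and 2 with $L=9$ and $B_v\le1$, and that have a $\nu$ in the unit ball with $J(f_\nu)=0$ and $\|\nu\|=1$. If $\mathbb P(J(f_{W_T})\le\varepsilon)\ge1/2$ on all of them, then*
$$m(n+1)\ge\tfrac12(64\varepsilon)^{-d/4}.$$

## 6 Conclusions

In each fixed dimension, NGD on a finite two-level network learns near optimal features in polynomially many steps. The proof shows that good networks are reached. It does not show, or need, that the law of the weights is close to equilibrium. We do not know whether the factor $1/\delta$ in the exponent of Theorem 1 is necessary, or whether cooling can be avoided for general features.

## References

- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
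- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory* 39.
- Baturin, S. (2026). From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596.
- Chen, F., Ren, Z. and Wang, S. (2025). Uniform-in-time propagation of chaos for mean field Langevin dynamics. *Ann. Inst. H. Poincaré Probab. Statist.* 61.
- Chewi, S., Nitanda, A. and Zhang, M. S. (2024). Uniform-in-N log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
- Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. arXiv:2202.01009.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*.
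- De Castro, Y., Gadat, S. and Marteau, C. (2026). Fast Spawn&Prune. arXiv:2605.19784.
- Fang, C., Dong, H. and Zhang, T. (2019). Over parameterized two-level neural networks can learn near optimal feature representations. arXiv:1910.11508.
- Freeman, C. D. and Bruna, J. (2017). Topology and geometry of half-rectified network optimization. *ICLR*.
- Holley, R., Kusuoka, S. and Stroock, D. (1989). Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83.
- Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4.
- Mei, S., Montanari, A. and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. *PNAS* 115.
- Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. arXiv:2405.15767.
- Nitanda, A., Wu, D. and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. arXiv:2201.10469.
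- Suzuki, T., Wu, D. and Nitanda, A. (2023a). Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. *NeurIPS*.
- Suzuki, T., Wu, D., Oko, K. and Nitanda, A. (2023b). Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. *NeurIPS*.
- Tsipory, M., Gaash, O., Harel, I., Srebro, N. and Soudry, D. (2026). Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.
- Wang, G., Mousavi-Hosseini, A. and Chizat, L. (2024). Mean-field Langevin dynamics for signed measures via a bilevel approach. arXiv:2406.17054.
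- Wei, C., Lee, J. D., Liu, Q. and Ma, T. (2019). Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*.
- Zhang, J., Huang, X. and Yu, J. (2022). Mean-field analysis of two-layer neural networks: global optimality with linear convergence rates. arXiv:2205.09860.
- Zhang, Y., Liang, P. and Charikar, M. (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*.

## Appendix A. Proofs in Section 5

The proofs of Theorems 1 and 2 have four steps.

1. Under a density with small dissipation, few neurons can be improved by a move with a low barrier (A.1).
2. Such a density therefore has near optimal mean energy (A.2 and A.3).
3. A reweighting of the law of $W_t$ isolates the part near an energy level $z_t$. The dissipation of that part drives probability below the level (A.4).
4. If $z_t$ is lowered slowly, almost no probability is left above it (A.5 and A.6).

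**Conventions.** In A.1–A.4 we assume (4.2) and consider a level $z$ with
$$3K\tau\le z\le N^6. \tag{A.1}$$
Put $R=N^{16}$. The symbol $\Pi$ denotes $N^c$, where the absolute constant $c$ may change between occurrences but never depends on $C_0$. We choose $C_0$ so that $K\ge24D$ and $\Pi^D\le e^{K/4}$ for the finitely many powers $\Pi$ needed below. We then choose $N_0\ge11$ so that $10K\le N^2$.

By (4.1),
$$|\nabla_{w_i}U|\le\Pi(1+|w_i|). \tag{A.2}$$
Let $W^{i\to w'}$ be $W$ with $w_i$ replaced by $w'=(\theta',u')$. Smoothness of the loss gives
$$m\big[J(f_{W^{i\to w'}})-J(f_W)\big]\le u'g_W(\theta')-u_ig_W(\theta_i)+\frac{L}{2m}\|u'h(\theta',\cdot)-u_ih(\theta_i,\cdot)\|_2^2. \tag{A.3}$$

Call a probability density $p$ on $\mathbb R^{mD}$ *confined at level $z$* if it is positive, locally Lipschitz and symmetric in the neurons, if $\nabla\log p\in L^2(p)$, and if
$$\mathbb E_p\big[(1+F)\mathbf 1_{F>2z}\big]\le e^{-K/4}.$$
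Since $F\ge N^{-14}|W|^2/(2m)$, such a density satisfies
$$\mathbb E_pF\le3z,\qquad\mathbb E_p|w_1|^2\le6N^{20}. \tag{A.4}$$
Its *dissipation* is
$$\mathcal I(p)=\frac1m\mathbb E_p|\nabla U+\tau\nabla\log p|^2=\mathbb E_p|\nabla_{w_1}U+\tau\nabla_{w_1}\log p|^2 .$$

### A.1 Few Neurons Are Improvable

Call neuron $i$ *$b$-improvable* at $W$ if it can be moved, with the other neurons fixed, along a path of at most three segments in $\{|w|\le R\}$ such that

- $U\le U(W)+b$ along the path, and
- $U\le U(W)-K\tau/2$ at its end.

By compactness of the set of paths, this is a closed condition on $W$.

**Lemma 2.** *If $p$ is confined and $\mathcal I(p)\le e^{-b/\tau-K/2}$, then neuron 1 is $b$-improvable with $p$-probability at most $e^{-K/4}$.*

*Proof.* Condition on $w_2,\dots,w_m$. Let $\pi$ be the conditional density of $w_1$, and regard $U$ as a function of $w_1$. Set
$$\psi=\sqrt\pi\,e^{U/(2\tau)},\qquad I=\int|\nabla\psi|^2e^{-U/\tau}\,dw .$$
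The mean of $I$ over the other neurons is $\mathcal I(p)/(4\tau^2)$. By (A.2), there is a radius $r=1/\Pi$ such that $|U(w+\xi)-U(w)|\le\tau$ for $|w|\le R$ and $|\xi|\le r$.

Let $w$ be an improvable position. Let $\gamma:[0,\ell]\to\mathbb R^D$ be its path, parameterized by length, so $\ell\le6R$. For almost every $\xi$,
$$\psi(w+\xi)^2\le2\psi(\gamma_\ell+\xi)^2+2\ell\int_0^\ell|\nabla\psi(\gamma_s+\xi)|^2ds .$$
Multiply by $e^{-U(w+\xi)/\tau}$. For $|\xi|\le r$, this weight is bounded both by $e^{2-K/2}e^{-U(\gamma_\ell+\xi)/\tau}$ and by $e^{2+b/\tau}e^{-U(\gamma_s+\xi)/\tau}$. Integrating over $|\xi|\le r$ gives
$$\pi(B(w,r))\le2e^{2-K/2}+2\ell^2e^{2+b/\tau}I .$$
The improvable positions are covered by at most $(1+2R/r)^D$ such balls. Averaging over the other neurons bounds the probability by
$$\tfrac12\Pi^D\big(e^{-K/2}+e^{b/\tau}\mathcal I(p)\big)\le e^{-K/4}.\qquad\square$$

### A.2 Small Dissipation for General Features

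**Lemma 3.** *Let $\nu,a,\delta,\lambda_1,m$ be as in Theorem 1, and suppose that $\lambda_2N^2\le\tau$. If $p$ is confined at level $z$ and $\mathcal I(p)\le e^{-12z/\tau}$, then*
$$\mathbb E_pA\le(1+\delta/2)a+K\tau .$$

*Proof.* Put $\beta=LH^2/(m\lambda_1)\le\delta/12$. For a given $W$, define
$$v(w)=u\,g_W(\theta)+\frac{\lambda_1}2u^2,\qquad X_i=v(w_i)-\beta\lambda_1u_i^2 .$$
Let $w_*=(\theta_*,u_*)$ minimize $v$ on $\{|\theta|\le N,\ |u|\le\|\nu\|\}$, with value $v_*$. Then $\lambda_1u_*^2\le2a$ and $|w_*|\le R$. A bar denotes an average over the neurons.

We have $\int g_W\,d\nu+\frac{\lambda_1}2\|\nu\|^2\ge v_*$. Convexity of $J$ therefore gives
$$A(W)-a\le\frac1m\sum_iv(w_i)-v_*\le\bar X-v_*+2\beta A(W). \tag{A.5}$$

*The output weights are nearly stationary.* Let $\zeta_i=\partial_{u_i}U$ and $q_i=\zeta_i^2/(2\lambda_1)$. Since $v(w_i)=u_i\zeta_i-\lambda_1u_i^2/2$,
$$-q_i-2\lambda_1u_i^2\le X_i\le q_i. \tag{A.6}$$
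The function $\zeta_1$ is Lipschitz in $u_1$, with constant $\lambda_1+L\|h(\theta_1,\cdot)\|_2^2/m$. By (A.4) and the definition of $H$, this constant has mean at most $(1+\beta)\lambda_1$. Integration by parts yields
$$\mathcal I(p)\ge\mathbb E_p(\zeta_1+\tau\partial_{u_1}\log p)^2\ge\mathbb E_p\zeta_1^2-2\tau(1+\beta)\lambda_1 .$$
As $\mathcal I(p)\le e^{-36K}\le\tau\lambda_1$, we get $\mathbb E_p\bar q\le2\tau$.

*The exchange.* Suppose that $|w_i|\le R$, and consider the path
$$(\theta_i,u_i)\to(\theta_i,0)\to(\theta_*,0)\to(\theta_*,u_*).$$
The network is affine along each segment, so $U$ is convex there. It is thus enough to bound $U$ at the vertices. We have $\|h(\theta,\cdot)\|_2\le H$ for $|\theta|\le R$. By (A.3) and $\lambda_2N^2\le\tau$, each of the last three vertices $w'$ satisfies
$$U(W^{i\to w'})-U(W)\le v(w')+\beta\lambda_1u'^2-X_i+\tau .$$
The right side equals $\tau-X_i$ at the two middle vertices. It is at most $v_*+2\beta a+\tau-X_i$ at the last one. Put $\kappa=2\beta a+\tau+K\tau/2$. Then neuron $i$ is $11z$-improvable whenever
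$$X_i\ge\max\{v_*+\kappa,\,-10z\}.$$

Let $\chi$ be the fraction of neurons that are $11z$-improvable or have $|w_i|>R$. Put $Z=\bar q+10z\chi$. Using $X_i\le q_i$ for these neurons gives
$$\bar X\le\max\{v_*+\kappa,\,-10z\}+Z. \tag{A.7}$$
Lemma 2 applies because $12z/\tau\ge11z/\tau+K/2$. Together with (A.4), it gives
$$\mathbb E_pZ\le2\tau+10z\big(e^{-K/4}+6N^{-12}\big)\le3\tau .$$

*Conclusion.* If $v_*+\kappa\ge-10z$, then (A.5) and (A.7) give $(1-2\beta)A\le a+\kappa+Z$.

Otherwise (A.6) and (A.7) give $-\bar q-4A\le-10z+Z$, so $10z\le4A+2Z$. If in addition $F\le2z$, this forces $z\le Z$, and hence $A\le2Z$.

In all cases,
$$(1-2\beta)A\le a+\kappa+2Z+F\mathbf 1_{F>2z}.$$
Taking expectations,
$$(1-2\beta)\,\mathbb E_pA\le(1+2\beta)a+(K/2+8)\tau .$$
The claim follows from $\beta\le\delta/12\le1/12$ and $K\ge24$. $\square$

### A.3 Small Dissipation for Homogeneous Features

**Lemma 4.** *In the setting of Theorem 2, suppose that $F_*+\tau\le z\le3L$. If $p$ is confined at level $z$ and $\mathcal I(p)\le e^{-2K}$, then $\mathbb E_pF<F_*+2K\tau$.*

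*Proof.* Now let $v(w)=u\,g_W(\theta)+\lambda|w|^2/2$, which is homogeneous of degree two. Put $r^2=8z/\lambda$, so that $\sqrt2\,r\le R$. Let $w_*$ minimize $v$ on $\{|w|\le r\}$, with value $v_*\in[-L^2r^2,0]$.

Choose $\nu$ on the sphere with $J(f_\nu)+\lambda\|\nu\|\le F_*+\tau$. Then $2\|\nu\|\le r^2$. Evaluating $v$ at the points $\sqrt{\|\nu\|}\,(\theta,\pm1)$ with $|\theta|=1$ shows that $\int g_W\,d\nu+\lambda\|\nu\|\ge v_*$. By convexity,
$$F(W)\le F_*+\tau+\frac1m\sum_iv(w_i)-v_*. \tag{A.8}$$
Euler's identity gives $2v(w_1)=w_1\cdot\nabla_{w_1}U$. Also $\mathbb E_p[w_1\cdot\nabla_{w_1}\log p]=-D$. Hence
$$2\,\mathbb E_pv(w_1)\le\tau D+\big(\mathcal I(p)\,\mathbb E_p|w_1|^2\big)^{1/2}\le2\tau D. \tag{A.9}$$

It remains to bound $-v_*$. Suppose that $v_*\le-\frac32K\tau$ and $|w_i|\le r$. For $w'\in\{0,\sqrt2\,w_i,w_*\}$, the last term of (A.3) is at most
$$\frac{L^3r^4}{2m}\le\frac{288L^5}{\lambda^2m}\le\frac{K\tau}4 .$$
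Thus $U(W^{i\to w'})-U(W)\le v(w')-v(w_i)+K\tau/4$.

Along any ray $\sqrt c\,w$, the function $U$ is convex in $c$. Its maximum on a radial segment is therefore at an endpoint. There are two cases.

- If $v(w_i)\le-\frac34K\tau$, the segment $w_i\to\sqrt2\,w_i$ lowers $U$ by at least $K\tau/2$, with no barrier.
- Otherwise the path $w_i\to0\to w_*$ lowers $U$ by at least $K\tau/2$, with barrier at most $K\tau$.

So neuron $i$ is $K\tau$-improvable.

When $F\le2z$, at least half of the neurons have $|w_i|\le r$. Lemma 2, symmetry and confinement now give
$$p\big(v_*\le-\tfrac32K\tau\big)\le3e^{-K/4}.$$
Hence $\mathbb E_p(-v_*)\le\frac32K\tau+\tau$. With (A.8) and (A.9),
$$\mathbb E_pF\le F_*+\big(\tfrac32K+D+2\big)\tau<F_*+2K\tau .\qquad\square$$

### A.4 Following an Energy Level

Let $P_t$ be the density of $W_t$, and let $z_t$ be a $C^1$ level satisfying (A.1). The logistic function $s(y)=1/(1+e^{-y})$ satisfies $s'(y)\le e^{-|y|}$ and $|s''|\le s'$. Define
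$$Y_t=\frac{F_t-z_t}{\tau_t}+\frac1m\log P_t,\qquad\Phi(t)=\mathbb E\,s(Y_t),\qquad M_t=\mathbb E\,s'(Y_t),$$
$$\tilde P_t=\frac{s'(Y_t)P_t}{M_t},\qquad G_t=\tau_t\,\partial_t\frac{F_t-z_t}{\tau_t}.$$
Here $\mathbb E$ is the expectation under $P_t$. We drop the index $t$ where it is clear.

**Lemma 5.** *For $t\in(0,T]$, the following hold.*

1. *$\mathbb E\big[e^{-Y}(1+F)\mathbf 1_{F>z+2K\tau}\big]\le e^{-K/2}$.*
2. *$\mathbb P(F>z+2K\tau)\le2\Phi+e^{-K/2}$.*
3. *If $M\ge e^{-K/4}$, then $\tilde P$ is confined at level $z$. If also $\mathcal I(\tilde P)\le1$, then $\mathbb E_{\tilde P}F\ge z-K\tau$.*

*Proof.* Suppose that $F>z+2K\tau$. Since $z\ge4\tau$, we have $(z-F)/\tau\le-K+2(z-F)/z$. Also $1+F\le(1+z)e^{F/z}$. By Jensen's inequality, the expectation in part 1 is at most
$$(1+z)e^{2-K}\,\mathbb E\Big[\Big(\frac{e^{-mF/z}}{P}\Big)^{1/m}\Big]\le(1+z)e^{2-K}\Big(\int e^{-mF/z}dW\Big)^{1/m}\le\Pi^De^{-K}.$$
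The last step uses $mF\ge N^{-14}|W|^2/2$. This proves part 1.

Part 2 follows because $1\le2s(Y)$ when $Y\ge0$, and $1\le e^{-Y}$ otherwise.

For part 3, note that $P$ is symmetric and is a convolution with a Gaussian. It is therefore smooth, positive and bounded, with finite Fisher information. By (A.2), $\tilde P$ also has finite Fisher information. Part 1 and $z+2K\tau\le2z$ then give confinement.

Next, $\mathbb E_{\tilde P}e^{-Y}\le1/M$, so $\mathbb E_{\tilde P}Y\ge-K/4$. If $\mathcal I(\tilde P)\le1$, then (A.2) and (A.4) give $\mathbb E_{\tilde P}|\nabla\log\tilde P|^2\le m\Pi$. Nonnegativity of relative entropy and inequality (C.1) give
$$\frac1m\mathbb E_{\tilde P}\log P\le\frac1m\mathbb E_{\tilde P}\log\tilde P\le\frac D2\log\Pi\le\frac K2 .$$
Insert these two bounds in $F=z+\tau Y-\frac\tau m\log P$. $\square$

**Lemma 6.** *The function $\Phi$ is continuous on $[0,T]$ and locally absolutely continuous between grid times. Almost everywhere,*
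$$\tau\dot\Phi\le\Gamma_t+\mathcal E_t,\qquad\text{where }\ \Gamma_t=M\Big(\mathbb E_{\tilde P}G-\frac13\mathcal I(\tilde P)\Big).$$

*Proof.* On $(t_k,t_{k+1})$, the density $P_t$ is a Gaussian mixture. It is $C^1$ in $t$ with values in $L^1$, and it satisfies
$$\partial_tP=\nabla\cdot\big(P(\Xi+e)\big),$$
where
$$\Xi=\nabla U+\tau\nabla\log P=m\tau\nabla Y,\qquad e(W)=\mathbb E[\nabla U_{t_k}(W_{t_k})\mid W_t=W]-\nabla U_t(W).$$
Jensen's inequality gives $\mathbb E|e|^2\le\mathcal E_t$.

The map $t\mapsto P_t$ is also $L^1$-continuous at the grid times. Continuity from the left is clear. From the right, deleting the drift changes the law by $O(\sqrt{t-t_k})$ in total variation, and Gaussian smoothing is continuous in $L^1$. The map $x\mapsto x\,s(c+\frac1m\log x)$ is 2-Lipschitz for every $c$. These facts give the stated regularity of $\Phi$, and
$$\dot\Phi=\int\Big(s(Y)+\frac{s'(Y)}m\Big)\partial_tP\,dW+\frac1\tau\mathbb E[s'(Y)G].$$

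Put $\omega=1+s''(Y)/(m\,s'(Y))\in[\frac12,\frac32]$. We integrate the first term by parts. A cutoff justifies this, because the test function is bounded and locally Lipschitz, and $\Xi,e\in L^2(P)$. The first term equals
$$-\frac1{m\tau}\mathbb E\big[s'(Y)\,\omega\,\Xi\cdot(\Xi+e)\big]\le-\frac1{3m\tau}\mathbb E\big[s'(Y)\,\omega^2|\Xi|^2\big]+\frac{\mathcal E_t}\tau .$$
Here we used $\Xi\cdot(\Xi+e)\ge\frac12|\Xi|^2-\frac12|e|^2$ and $\omega/2\ge\omega^2/3$.

Finally, $\nabla U+\tau\nabla\log\tilde P=\omega\,\Xi$. So $\frac1m\mathbb E[s'(Y)\omega^2|\Xi|^2]=M\,\mathcal I(\tilde P)$. $\square$

For each theorem it now suffices to check that
$$\Phi(0)\le\frac1N+e^{-K},\qquad\int_0^T\frac{\max(\Gamma_t,0)}{\tau_t}\,dt\le\frac1{8N}. \tag{A.10}$$
Indeed, Lemmas 1 and 6 and part 2 of Lemma 5 then give
$$\mathbb P\big(F_T(W_T)>z_T+2K\tau_T\big)\le3/N. \tag{A.11}$$

### A.5 Proof of Theorem 1: Polynomial-time Convergence of NGD

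Put $a'=(1+\delta/2)a$ and $z_t=a'+3K\tau_t$. Since $\tau_T\ge N^{-4}$, conditions (4.2) and (A.1) hold. Moreover,
$$\lambda_2N^2\le\tau,\qquad\alpha T\le7\log N,\qquad z/\tau\le18K/\delta .$$

By Assumption 3 and Markov's inequality, $|W_0|^2\le mN$ with probability at least $1-1/N$. On that event $|f_{W_0}|\le LN$, so $F_0\le2N^3$. Hence
$$Y_0\le2-3K+D\log N\le-K .$$
This gives the first bound in (A.10).

Since $\partial_tF=-2\alpha(F-A)$, we have
$$G=\alpha\big[2(A-a')-(F-a')\big]\le\alpha F .$$
At each time, one of three cases occurs.

- Suppose that $M<e^{-K/4}$. Part 1 of Lemma 5 gives
$$\Gamma\le\alpha\,\mathbb E[s'(Y)F]\le\alpha\big(2zM+e^{-K/2}\big)\le\alpha\Pi e^{-K/4}.$$
- Suppose that $M\ge e^{-K/4}$ and $\mathcal I(\tilde P)\ge e^{-216K/\delta}$. By (A.4), $\mathbb E_{\tilde P}G\le3\alpha z\le\mathcal I(\tilde P)/3$. So $\Gamma\le0$.
- Suppose that $M\ge e^{-K/4}$ and $\mathcal I(\tilde P)<e^{-216K/\delta}$. Then $\mathcal I(\tilde P)\le e^{-12z/\tau}$, and Lemma 3 gives $\mathbb E_{\tilde P}A-a'\le K\tau$. Part 3 of Lemma 5 gives $\mathbb E_{\tilde P}F-a'\ge2K\tau$. So $\mathbb E_{\tilde P}G\le0$, and again $\Gamma\le0$.

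The integral in (A.10) is therefore at most $\alpha T\,\Pi e^{-K/4}\le1/(8N)$. Now (A.11) proves the theorem, since $A\le F$ and
$$z_T+2K\tau_T=a'+5K\tau_T=(1+\delta)a .$$
The bounds on $T$ and $n$ follow from $T\le7\alpha^{-1}\log N$ and (4.3). $\square$

### A.6 Proof of Theorem 2: Homogeneous Features

Put $z_t=F_*+3K\tau+L(1-t/T)$. Since $F_*\le J(0)\le L$, we have $z_t\le3L$. Conditions (4.2) and (A.1) hold, and $G=L/T$.

If $F(W_0)\le L$, then $Y_0\le-3K+D\log N\le-K$. This gives the first bound in (A.10).

Suppose that $M\ge e^{-K/4}$. If we had $\mathcal I(\tilde P)\le e^{-2K}$, part 3 of Lemma 5 would give $\mathbb E_{\tilde P}F\ge F_*+2K\tau$, contradicting Lemma 4. Hence $\mathcal I(\tilde P)>e^{-2K}\ge3L/T$, and $\Gamma\le0$.

If instead $M<e^{-K/4}$, then $\Gamma\le Le^{-K/4}/T$. The second bound in (A.10) follows. Finally, apply (A.11) with $z_T+2K\tau=F_*+\varepsilon$. $\square$

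### A.7 Proof of Corollary 3: Near Optimal Features

In part 1, $A(\nu)\le\varepsilon/2$. Theorem 1 gives
$$J(f_{W_T})+\frac{\varepsilon}{2B^2}V(W_T)\le(1+\delta)\frac\varepsilon2,$$
and both terms on the left are nonnegative. For small $\varepsilon$ we may take $N=2B^2/\varepsilon$. The least admissible width is $N^{O(1)}$, which gives the step count.

In part 2, Theorem 1 gives
$$A(W_T)\le(1+3\delta)A_*\le A(\nu')+3\delta A_* .$$
Use $J(f_{\nu'})\le J(f_{W_T})$ and $\|\nu'\|^2=\min_\rho V(\nu',\rho)$. $\square$

### A.8 Proof of Proposition 1: Fixed Parameters

We follow Nitanda et al. (2022) and Chizat (2022). Let $g(\theta)=\mathbb E[\phi'(f_{p_t}(x),y)h(\theta,x)]$, so that $|g|\le LB_v$ and $|\nabla g|\le L^2$. Define the density
$$\hat p\propto\exp\Big(-\frac1\tau\Big[u\,g(\theta)+\frac{\lambda_1}2u^2+\frac{\lambda_2}2|\theta|^2\Big]\Big).$$
In the coordinates $(\theta,\,u+g(\theta)/\lambda_1)$, it is proportional to a Gaussian density times $e^{g^2/(2\lambda_1\tau)}$. The inverse change of coordinates is $(1+L^2/\lambda_1)$-Lipschitz. By Appendix C, $\hat p$ has log-Sobolev constant at most $\tau/c$.

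Convexity of $J$ gives $Q(p_t)-Q(p_*)\le\tau\,\mathrm{KL}(p_t\|\hat p)$. Lemma 5 of FDZ states that
$$\frac d{dt}Q(p_t)=-\tau^2\int\Big|\nabla\log\frac{p_t}{\hat p}\Big|^2p_t\,dw .$$
Thus $\frac d{dt}Q(p_t)\le-2c\,(Q(p_t)-Q(p_*))$, and Grönwall's inequality applies. $\square$

### A.9 Proof of Proposition 2: Lower Bound

We use the standard hidden-bump argument. Let $r=(4\varepsilon)^{1/4}$. The unit ball contains at least $(2r)^{-d}$ points $c$ at mutual distance at least $2r$. For each of them, consider a single data point and the feature
$$h_c(\theta)=r^2\big(1-|\theta-c|^2/r^2\big)_+^3 .$$
Use the Huber loss of the residual $f-r^2$, which equals $(f-r^2)^2/2$ when $|f-r^2|\le1$. The gradient and Hessian of $h_c$ have norm at most 6, so $L=9$ is admissible. The measure $\nu=\delta_c$ has zero risk, while $J(0)=2\varepsilon$.

Run the algorithm with $h\equiv0$. It visits at most $m(n+1)$ values of $\theta$, and the open balls $B(c,r)$ are disjoint. So some ball is visited with probability at most $m(n+1)(2r)^d$. If that ball is not visited, the run with $h_c$ and the same randomness is identical, and it returns $f=0$. Success with probability $1/2$ therefore requires $m(n+1)(2r)^d\ge1/2$. $\square$

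## Appendix B. Proofs in Section 4

### B.1 Proof of Lemma 1: Discretization

Let $\Lambda$ denote a quantity $(Nm)^{O(1)}$ that may change between occurrences. By (4.3), we may assume $\eta\le1/\Lambda$. By (4.1), $|\nabla U_t(W)|\le\Lambda(1+|W|)$.

*Moments.* Put $\ell=N^{-14}$ and $\kappa=\ell^2/L^4$, and use the Hilbert norm $|W|_*^2=\sum_i(u_i^2+\kappa|\theta_i|^2)$. Convexity gives
$$\sum_iu_ig_W(\theta_i)\ge m\big(J(f_W)-J(0)\big)\ge-mL .$$
Therefore
$$\langle W,\nabla U\rangle_*\ge-mL+\ell|W|_*^2-\kappa L^2\sum_i|u_i||\theta_i|\ge-mL+\frac\ell2|W|_*^2 .$$
It follows that $|W-\eta\nabla U|_*^2\le(1-\ell\eta/2)|W|_*^2+\Lambda\eta$.

Let $x_k=\mathbb E|W_{t_k}|_*^4$. Squaring and adding the Gaussian increment gives
$$x_{k+1}\le(1-\ell\eta/2)x_k+\Lambda\eta(1+\sqrt{x_k})\le(1-\ell\eta/4)x_k+\Lambda\eta .$$
With Assumption 3, this yields, uniformly in $k$ and $t\in[t_k,t_{k+1}]$,
$$\mathbb E|W_t|^4\le\Lambda,\qquad\mathbb E|W_t-W_{t_k}|^4\le\Lambda\eta^2 .$$

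*Change of the gradient.* Write $r=|W_t-W_{t_k}|$ and $S=1+|W_t|+|W_{t_k}|$. Let $\mathcal C_{i,x}$ be the event $\langle e_x,\theta_i(t)\rangle\langle e_x,\theta_i(t_k)\rangle\le0$. We have $\sup_x|f_{W_t}-f_{W_{t_k}}|\le\Lambda Sr$. Formula (4.1), Assumption 2 and the growth bound give
$$|\nabla U_t(W_t)-\nabla U_{t_k}(W_{t_k})|\le\Lambda S\,\Theta,$$
where
$$\Theta=\min\Big\{1,\ \eta+Sr+r^{1/2}+\sum_i\mathbb E_x\mathbf 1_{\mathcal C_{i,x}}\Big\}.$$
Since $\Theta^4\le\Theta$, the Cauchy–Schwarz inequality gives $\mathcal E_t\le\Lambda(\mathbb E\Theta)^{1/2}$.

*Crossing a hyperplane.* Fix $i$ and $x$. Let $\sigma=\sqrt\eta$ and suppose that $t\ge\sigma$. Write $\langle e_x,\theta_i(t)\rangle=Z+Z'$, where $Z'$ is the contribution of the drift on $[t-\sigma,t]$.

The variable $Z$ is the sum of $\langle e_x,\theta_i(t-\sigma)\rangle$ and an independent Gaussian of variance at least $2N^{-4}\sigma$. Its density is thus at most $\Lambda\sigma^{-1/2}$. On $\mathcal C_{i,x}$ we have $|Z|\le r+|Z'|$, and $\mathbb E(r+|Z'|)\le\Lambda\sigma$. Hence
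$$\mathbb P(\mathcal C_{i,x})\le\mathbb P\big(|Z|\le\sigma^{3/4}\big)+\mathbb P\big(r+|Z'|>\sigma^{3/4}\big)\le\Lambda\eta^{1/8}.$$

So $\mathcal E_t\le\Lambda\eta^{1/16}$ for $t\ge\sqrt\eta$, while $\mathcal E_t\le\Lambda$ at all times. We conclude that
$$\int_0^T\frac{\mathcal E_t}{\tau_t}\,dt\le\Lambda(1+T)\,\eta^{1/16}.$$
This is at most $1/(8N)$ when $C_1$ is large enough. $\square$

## Appendix C. Background

The following facts can be found in Bakry et al. (2014).

**Euclidean log-Sobolev inequality.** A density $p$ on $\mathbb R^k$ with finite second moment and finite Fisher information satisfies
$$\int p\log p\le\frac k2\log\Big(\frac1{2\pi ek}\int|\nabla\log p|^2\,p\Big). \tag{C.1}$$

**Log-Sobolev constants.** These are used only for Proposition 1. A density $q$ has log-Sobolev constant at most $C$ if, for all densities $p$,
$$\mathrm{KL}(p\|q)\le\frac C2\int\Big|\nabla\log\frac pq\Big|^2p .$$

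- For a Gaussian, $C$ may be taken to be the largest eigenvalue of the covariance.
- Multiplying $q$ by $e^\psi$ and normalizing multiplies $C$ by at most $e^{\sup\psi-\inf\psi}$ (Holley–Stroock).
- Pushing $q$ forward by an $\ell$-Lipschitz map multiplies $C$ by at most $\ell^2$.
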